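# Variance optimization under an $\ell_1$ constraint with correlated Gaussian returns: sharp bounds on the critical ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent assets, Kondor, Papp and Caccioli found that the $\ell_1$ regularized variance can be optimized only up to the ratio $r=N/T=2$ of assets to observations, and that the regularizer removes at most half of the assets. We determine how far correlations can move these two numbers. Let the returns be Gaussian, with arbitrary volatilities and a correlation matrix of condition number at most $\kappa$, and let $t_\kappa$ be the $\kappa/(1+\kappa)$ expectile of the standard normal law $\Phi$. The critical ratio then lies between $1/\Phi(t_\kappa)$ and $1/\Phi(-t_\kappa)$. Equicorrelated assets reach both ends, to within one observation in the critical sample size. If the true minimum variance portfolio has no short positions, then up to the critical ratio a regularizer of any fixed strength eliminates an expected fraction of at most $\Phi(t_\kappa)+18/\sqrt N$ of the assets, and $\Phi(t_\kappa)$ cannot be lowered. These results rest on a general one: for every closed convex cone we find, to within 1, the smallest and largest statistical dimension of its images under linear maps of given condition number. This also gives the worst-case Donoho–Tanner transition for correlated Gaussian designs.

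## 1 Introduction

This paper concerns the point at which a regularized quadratic optimization breaks down for lack of data, and how that point depends on the correlations between the variables. We use the language of portfolios, although the main inequality applies to any problem whose solvability is decided by whether a Gaussian null space meets a convex cone. The control parameter is $r=N/T$, where $N$ is the number of assets and $T$ the number of observations. Without regularization, the minimization of the sample variance breaks down at $r=1$.

The ban on short positions was studied by Jagannathan and Ma [3], and the $\ell_1$ penalty by Brodie et al. [4], among others. Kondor, Papp and Caccioli [1, 2] solved both problems for independent assets by the replica method. They found that the breakdown moves to $r=2$, whatever the volatilities, and that $\ell_1$ removes no more than half of the assets. By Wendel's theorem [5], the value 2 persists for independent assets with continuous symmetric distributions. Correlations are known to thin out long-only portfolios; see [6] for a one-factor market with known covariance.

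For correlated Gaussian returns, the theory of Amelunxen, Lotz, McCoy and Tropp [7] identifies the critical sample size as the statistical dimension of a linear image of the positive orthant. This quantity has no simple formula in general. The closest result to ours is that of Amelunxen, Lotz and Walvin [8]: a covariance matrix of condition number $\kappa$ changes the statistical dimension of any cone by a factor of at most $\kappa$. This bounds the critical ratio by $2\kappa$, and we know of no better bound in terms of $\kappa$. Estimates of the same type are used for the lasso with correlated designs [9], and perturbative bounds for the weakly distorted orthant appear in [10].

We will solve the underlying extremal problem. Among all covariance matrices of a given condition number, a rank-one perturbation of the identity is extremal to within one observation, for every cone and in every dimension. The largest critical ratio turns out to be $2+\frac2\pi(\kappa-1)+\dots$ for weak correlations, and it grows like $\kappa/(2\ln\kappa)$ for strong ones. We will also show that the link between the critical ratio and the share of eliminated assets, observed in [1], holds for every covariance matrix whose true optimum has no short positions.

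No replicas are used. The main inequality comes from a Gaussian interpolation along an adaptively chosen path, an idea due to Guerra [11] and Barbier and Macris [12]; see also Mourrat [13]. What makes it work here is that the Gaussian Poincaré inequality fixes the sign of the remainder for an arbitrary covariance matrix. To count the surviving assets we combine Stein's identity, as in the computation of the degrees of freedom of the lasso [14], with Gordon's inequality [15, 16].

Section 2 sets up the problem. Section 3 states the main inequality and works out its consequences, and Section 4 is a summary. The two longer arguments are in the Appendices.

## 2 Preliminaries

Let $X$ be a $T\times N$ matrix of returns with independent $\mathcal N(0,\Sigma)$ rows, where $\Sigma$ is positive definite. Its columns are $x_1,\dots,x_N$. The problem of [1] is

$$
\min_w\ \frac1T|Xw|^2+\eta_1\sum_i (w_i)_+ +\eta_2\sum_i (w_i)_-\,,\qquad \sum_i w_i=N. \tag{1}
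$$

Under the budget constraint the penalty equals $N\eta_1+\eta\sum_i(w_i)_-$, where $\eta=\eta_1+\eta_2$. We take $0<\eta\le\infty$, with $\eta=\infty$ standing for the ban on short positions. A minimizer always exists, and it satisfies

$$
\frac2T X^\top Xw=\lambda_0\mathbf 1+\nu,\qquad 0\le\nu_i\le\eta,\qquad 
\nu_i=\begin{cases}0,& w_i>0,\\ \eta,& w_i<0.\end{cases} \tag{2}
$$

Let $k$ be the smallest number of nonzero weights in a minimizer. Then $n_0=1-k/N$ is the fraction of eliminated assets.

Call the sample *degenerate* if some long-only portfolio has $Xw=0$. The minimizers are then exactly these portfolios of zero sample variance, whatever $\eta$ is. This is the breakdown described in [1].

**Lemma 1.** *Almost surely, if the sample is not degenerate, then for every $\eta$ the minimizer is unique and $k\le T+1$.*

*Proof.* Suppose a minimizer has $Xw=0$. At an index with $w_i>0$, (2) gives $\lambda_0=0$. Hence $\nu=0$ and $w\ge0$, so the sample is degenerate. We may therefore assume $Xw\neq0$.

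By (2), $Xw$ is orthogonal to $x_i-x_j$ whenever $w_i$ and $w_j$ are nonzero and have the same sign. With $T+2$ nonzero weights there would be $T$ such differences with linearly independent coefficient vectors. Almost surely every such family spans $\mathbb R^T$, a contradiction.

Given two minimizers, a generic point of the segment joining them is a minimizer whose support is the union of their supports. If they differ, their difference is thus an affine dependence among at most $T+1$ of the $x_i$. This has probability zero. ∎

For a closed convex cone $C\subset\mathbb R^N$, write $\Pi_C$ for the projection onto $C$ and $C^\circ$ for the polar cone. Throughout, $g$ is a standard Gaussian vector in $\mathbb R^N$. The *statistical dimension* of $C$ is $\delta(C)=\mathbb E|\Pi_Cg|^2$. Since $|\Pi_Cz|^2=\max_{w\in C}[2\langle z,w\rangle-|w|^2]$, we have

$$
\delta_C(\Sigma):=\delta(\Sigma^{1/2}C)=\mathbb E\max_{w\in C}\big[2\langle h,w\rangle-w^\top\Sigma w\big],\qquad h\sim\mathcal N(0,\Sigma). \tag{3}
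$$

This is unchanged when $\Sigma$ is multiplied by a positive number. The orthogonal decomposition $z=\Pi_Cz+\Pi_{C^\circ}z$ and the identity $(\Sigma^{1/2}C)^\circ=\Sigma^{-1/2}C^\circ$ give

$$
\delta_C(\Sigma)+\delta_{C^\circ}(\Sigma^{-1})=N. \tag{4}
$$

We will use Theorem I of [7], applied to the cone $\Sigma^{1/2}C$ and the uniformly distributed subspace $\Sigma^{1/2}\ker X$. For $0<\varepsilon<1$ it states that

$$
\mathbb P\big(\ker X\cap C\ne\{0\}\big)\ 
\begin{cases}\le\varepsilon,& T\ge\delta_C(\Sigma)+\sqrt{8N\ln(4/\varepsilon)},\\[2pt]
\ge1-\varepsilon,& T\le\delta_C(\Sigma)-\sqrt{8N\ln(4/\varepsilon)}.\end{cases} \tag{5}
$$

Degeneracy is the event in (5) with $C=\mathbb R^N_+$. We therefore define the critical sample size and the critical ratio by

$$
T_c=\delta_{\mathbb R^N_+}(\Sigma),\qquad r_c=N/T_c .
$$

Rescaling the coordinates of $w$ in (3) shows that $T_c$ does not depend on the volatilities. For independent assets it equals $\mathbb E|g_+|^2=N/2$, in agreement with [1].

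We measure the strength of the correlations by the classes

$$
\mathcal M_\kappa=\{\Sigma:\ D\preceq\Sigma\preceq\kappa D\ \text{ for some positive diagonal matrix } D\}.
$$

The class $\mathcal M_\kappa$ contains every $\Sigma$ whose correlation matrix has condition number at most $\kappa$, and $\mathcal M_1$ is the setting of [1]. From now on $\kappa>1$.

As in [1], $\Phi$ is the standard normal distribution function, $\Psi(x)=\int_{-\infty}^x\Phi$ and $W(x)=\int_{-\infty}^x\Psi$. For a standard normal $Z$,

$$
\Psi(x)=\mathbb E(x+Z)_+,\qquad 2W(x)=\mathbb E(x+Z)_+^2=x\Psi(x)+\Phi(x). \tag{6}
$$

## 3 Results for correlated returns

After rescaling, any covariance matrix can be written as $I+LL^\top$, where the columns of $L$ are factor loadings. We compare this correlated problem with an uncorrelated one in a deterministic external field $b$, whose value is

$$
F_C(b)=\mathbb E|\Pi_C(g-b)|^2 .
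$$

**Theorem 1.** *Let $C\subset\mathbb R^N$ be a closed convex cone and $L$ an $N\times p$ matrix. Put*

$$
H=\min_{u\in\mathbb R^p}\big[F_C(Lu)+|u|^2\big].
$$

*Then*

$$
H\ \le\ \delta_C(I+LL^\top)\ \le\ H+p. \tag{7}
$$

The proof is in Appendix A. For a market with $p$ factors, (7) reduces the computation of $T_c$, to within $p$ observations, to a convex minimization over $p$ order parameters. The lower bound has no error term, so it remains useful even when there are as many factors as assets.

### 3.1 Solution for a given condition number

Define

$$
\delta_-(C,\kappa)=\min_b\Big[F_C(b)+\frac{|b|^2}{\kappa-1}\Big],\qquad
\delta_+(C,\kappa)=\max_b\Big[F_C(b)-\frac{\kappa|b|^2}{\kappa-1}\Big].
$$

Because $F_C(b)+F_{C^\circ}(b)=N+|b|^2$, these are related by

$$
\delta_+(C,\kappa)=N-\delta_-(C^\circ,\kappa). \tag{8}
$$

**Theorem 2.** *For every closed convex cone $C$ and every $\Sigma$ of condition number at most $\kappa$,*

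$$
\delta_-(C,\kappa)\le\delta_C(\Sigma)\le\delta_+(C,\kappa).
$$

*The lower bound is attained to within 1 by a matrix $I+(\kappa-1)ee^\top$ with $|e|=1$. The upper bound is attained to within 1 by the inverse of a matrix of this form.*

*Proof.* Rescale so that $I\preceq\Sigma\preceq\kappa I$, and put $L=(\Sigma-I)^{1/2}$. Then $|u|^2\ge|Lu|^2/(\kappa-1)$, so (7) gives $\delta_C(\Sigma)\ge H\ge\delta_-(C,\kappa)$.

Conversely, write the minimizer defining $\delta_-$ as $b=|b|e$ with $|e|=1$. Take $p=1$, $L=\sqrt{\kappa-1}\,e$ and $u=|b|/\sqrt{\kappa-1}$. Then (7) gives $\delta_C(I+LL^\top)\le\delta_-(C,\kappa)+1$.

The statements about $\delta_+$ follow by applying these two facts to $C^\circ$ and $\Sigma^{-1}$, and using (4) and (8). ∎

### 3.2 The range of the critical ratio

Let $t_\kappa>0$ be the solution of

$$
t=(\kappa-1)\Psi(-t). \tag{9}
$$

It is unique because the right-hand side decreases in $t$. An equivalent form is $\mathbb E(t-Z)_+=\kappa\,\mathbb E(Z-t)_+$, so $t_\kappa$ is the normal expectile at level $\kappa/(1+\kappa)$. Let

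$$
\Sigma_\kappa=I+\frac{\kappa-1}{N}\mathbf 1\mathbf 1^\top .
$$

Both $\Sigma_\kappa$ and $\Sigma_\kappa^{-1}$ belong to $\mathcal M_\kappa$. They describe equicorrelated assets, with positive and negative correlation respectively.

**Theorem 3.** *For every $N$ and every $\Sigma\in\mathcal M_\kappa$,*

$$
\frac1{\Phi(t_\kappa)}\ \le\ r_c\ \le\ \frac1{\Phi(-t_\kappa)}. \tag{10}
$$

*Moreover, $T_c\le N\Phi(-t_\kappa)+1$ for $\Sigma_\kappa$, and $T_c\ge N\Phi(t_\kappa)-1$ for $\Sigma_\kappa^{-1}$.*

*Proof.* As $T_c$ does not depend on the volatilities, we may assume $D=I$. For the orthant, (6) gives $F_C(b)=\sum_i2W(-b_i)$. The minimization defining $\delta_-$ thus splits into $N$ copies of the convex problem

$$
\min_t\Big[2W(-t)+\frac{t^2}{\kappa-1}\Big].
$$

Its stationarity condition is (9). By (6), its value is $2W(-t_\kappa)+t_\kappa\Psi(-t_\kappa)=\Phi(-t_\kappa)$. Hence $\delta_-=N\Phi(-t_\kappa)$, with minimizer $b=t_\kappa\mathbf 1$. The polar of the orthant is its negative, so (8) gives $\delta_+=N\Phi(t_\kappa)$. Now apply Theorem 2, in whose proof $e=\pm\mathbf 1/\sqrt N$. ∎

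Some rounded values are shown below. The last column is the upper bound that follows from [8].

| $\kappa$ | $t_\kappa$ | $\Phi(t_\kappa)$ | infimum of $r_c$ | supremum of $r_c$ | $2\kappa$ |
|---|---|---|---|---|---|
| 1 | 0 | 0.500 | 2 | 2 | 2 |
| 2 | 0.28 | 0.609 | 1.64 | 2.56 | 4 |
| 5 | 0.64 | 0.738 | 1.36 | 3.81 | 10 |
| 10 | 0.90 | 0.816 | 1.22 | 5.44 | 20 |
| 100 | 1.72 | 0.957 | 1.04 | 23.4 | 200 |

For $\kappa\to1$, equation (9) gives $t_\kappa=(\kappa-1)/\sqrt{2\pi}+O((\kappa-1)^2)$. The supremum of $r_c$ is then $2+\frac2\pi(\kappa-1)+O((\kappa-1)^2)$.

For $\kappa\to\infty$, the normal tail expansion gives $t_\kappa^2\sim2\ln\kappa$ and $\Phi(-t_\kappa)\sim t_\kappa\Psi(-t_\kappa)=t_\kappa^2/(\kappa-1)$. The supremum is then asymptotic to $\kappa/(2\ln\kappa)$.

### 3.3 The share of assets that lasso can eliminate

By Lemma 1, close to the critical point the regularizer removes at least a fraction of about $1-1/r_c$ of the assets. We now show that no smaller $r$ and no choice of $\eta$ removes appreciably more, provided the true optimum

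$$
w^*=N\,\frac{\Sigma^{-1}\mathbf 1}{\mathbf 1^\top\Sigma^{-1}\mathbf 1}
$$

has no short positions. This condition is automatic for independent assets.

**Theorem 4.** *Suppose $w^*\ge0$. For every $T\ge T_c$ and every deterministic $\eta\in(0,\infty]$,*

$$
\mathbb E\,n_0\le1-\frac1{r_c}+\frac{18}{\sqrt N}. \tag{11}
$$

*If also $\Sigma\in\mathcal M_\kappa$, then $\mathbb E\,n_0\le\Phi(t_\kappa)+18/\sqrt N$.*

*The constant $\Phi(t_\kappa)$ is optimal. Fix $\kappa$, and take $\Sigma=\Sigma_\kappa$, for which $w^*=\mathbf 1$, and $T=\lceil N\Phi(-t_\kappa)+N^{2/3}\rceil$. With probability tending to one as $N\to\infty$, for every $\eta$ the minimizer is unique and has $n_0\ge\Phi(t_\kappa)-O(N^{-1/3})$.*

*Proof.* The optimality statement follows from Theorem 3, (5) and Lemma 1. The bound for $\mathcal M_\kappa$ follows from (10) and (11). It remains to prove (11).

Write $X=G\Sigma^{1/2}$, where $G$ has independent standard normal entries, and let $\sigma_*^2=w^{*\top}\Sigma w^*$. Set

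$$
v=\Sigma^{1/2}w/\sigma_*,\qquad a=\Sigma^{1/2}w^*/\sigma_*,\qquad K=\Sigma^{1/2}\mathbb R_+^N .
$$

Then $|a|=1$, the budget constraint reads $\langle a,v\rangle=1$, and the hypothesis says $a\in K$. The vector $\xi=Ga$ is standard Gaussian in $\mathbb R^T$ and independent of $G_\perp=G(I-aa^\top)$. For a minimizer put

$$
y=Gv=\xi+G_\perp v .
$$

By strict convexity of the square, $y$ is the same for all minimizers. Also $|y|\le|\xi|$, because $v=a$ is feasible and has no short positions.

*Step 1: counting the assets.* Fix $G_\perp$ and regard $y$ as a function of $\xi$. For two values $\xi,\tilde\xi$, monotonicity of the subdifferential gives $\langle y-\tilde y,G_\perp(v-\tilde v)\rangle\le0$. This reads $|y-\tilde y|^2\le\langle y-\tilde y,\xi-\tilde\xi\rangle$, so $y$ is 1-Lipschitz.

Fix a sign pattern with support $S$, and consider the set of $\xi$ for which some minimizer has this pattern. Such a minimizer is a stationary point of $|\xi+G_\perp v|^2$ plus a fixed linear function, on a fixed affine space of dimension $|S|-1$. Let $P_S$ be the orthogonal projector onto the image under $G_\perp$ of the directions of that space. Stationarity fixes $P_Sy$, and $(I-P_S)(y-\xi)$ is constant. So on this set of $\xi$,

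$$
\xi-y=P_S\,\xi+\text{const},
$$

and $\operatorname{div}(\xi-y)=\operatorname{rank}P_S\le|S|-1$ almost everywhere on it. There are finitely many patterns, so $\operatorname{div}(\xi-y)\le k-1$ almost everywhere. Gaussian integration by parts now gives

$$
\mathbb E\,k\ \ge\ \mathbb E\langle\xi,\xi-y\rangle. \tag{12}
$$

*Step 2: the first order conditions.* Let $K^*=-K^\circ$ be the dual cone. In the new variables, (2) gives

$$
G^\top y=\lambda a+z,\qquad z\in K^*,\qquad\langle z,v\rangle\le0,
$$

for some real $\lambda$. Taking scalar products with $v$ and with $a\in K$ yields

$$
|y|^2\le\lambda\le\langle\xi,y\rangle .
$$

Suppose $y\ne0$, and put $e=y/|y|$ and $\alpha=\lambda/|y|$. Then $G^\top e-\alpha a\in K^*$, and

$$
|\xi-\alpha e|^2=|\xi|^2-\frac{\lambda}{|y|^2}\big(2\langle\xi,y\rangle-\lambda\big)\le|\xi|^2-\langle\xi,y\rangle .
$$

Define

$$
R=\inf\big\{|\xi-\alpha e|:\ |e|=1,\ \alpha\ge0,\ G^\top e-\alpha a\in K^*\big\},\qquad M=\min(|\xi|,R), \tag{13}
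$$

with $\inf\emptyset=\infty$. We have shown that $\langle\xi,\xi-y\rangle\ge M^2$ when $y\ne0$. The same inequality is evident when $y=0$.

*Step 3: conclusion.* Appendix B proves that for $T\ge T_c$

$$
\mathbb E\big(\sqrt{T_c}-M\big)_+\le9. \tag{14}
$$

Since $M^2\ge T_c-2\sqrt{T_c}\,(\sqrt{T_c}-M)_+$, (12) gives $\mathbb Ek\ge T_c-18\sqrt{T_c}$. Together with $T_c\le N$, this proves (11). ∎

The hypothesis $w^*\ge0$ cannot be dropped for any $\kappa>1$. Start from $\Sigma_\kappa$ and lower the volatility of the first asset until $\Sigma_{11}<\Sigma_{1i}$ for all $i>1$. The matrix stays in $\mathcal M_\kappa$. As $T\to\infty$ at fixed $N$, the sample covariance satisfies the same inequalities with probability tending to one. By (2), the optimum at $\eta=\infty$ then consists of the first asset alone.

### 3.4 A bound in terms of the uncorrelated threshold

Theorem 2 requires the function $F_C$. If only $\delta(C)$ is known, it gives the following strengthening of the inequality $\delta(C)/\kappa\le\delta_C(\Sigma)\le\kappa\,\delta(C)$ of [8].

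**Corollary 1.** *Let $C$ be a closed convex cone with $0<\delta=\delta(C)<N$, and let $\Sigma$ have condition number at most $\kappa$. Then*

$$
\frac1\kappa\,\frac{\delta}{N-\delta}\ \le\ \frac{\delta_C(\Sigma)}{N-\delta_C(\Sigma)}\ \le\ \kappa\,\frac{\delta}{N-\delta}.
$$

*The factor $\kappa$ cannot be reduced.*

*Proof.* Let $m=\mathbb E\,\Pi_Cg=-\mathbb E\,\Pi_{C^\circ}g$. Then $m$ is the mean of $(1-\delta/N)\Pi_Cg-(\delta/N)\Pi_{C^\circ}g$. The two terms are orthogonal, so $|m|^2\le\delta(N-\delta)/N$.

Use $w=c\,\Pi_Cg$, with $c\ge0$, in the variational formula for $|\Pi_C(g-b)|^2$. This gives

$$
F_C(b)+\frac{|b|^2}{\kappa-1}\ge(2c-c^2)\delta-2c\langle b,m\rangle+\frac{|b|^2}{\kappa-1}\ge2c\delta-c^2\big(\delta+(\kappa-1)|m|^2\big).
$$

Optimizing over $c$ and applying Theorem 2, we get

$$
\delta_C(\Sigma)\ge\frac{\delta^2}{\delta+(\kappa-1)|m|^2}\ge\frac{N\delta}{\delta+\kappa(N-\delta)} .
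$$

This is the left inequality. The right one follows by applying it to the cone $\Sigma^{1/2}C$ and the matrix $\Sigma^{-1}$.

A circular cone of half-angle $\vartheta$ has $\delta=N\sin^2\vartheta+O(1)$ [7], so $\delta/(N-\delta)\to\tan^2\vartheta$. Stretching its axis by $\kappa^{\pm1/2}$ multiplies $\tan^2\vartheta$ by $\kappa^{\mp1}$, which shows that both bounds are approached as $N\to\infty$. ∎

### 3.5 The transition in sparse recovery

It was noted in [1] that the transition at $r=2$ is a relative of the Donoho–Tanner transition [17]. Theorem 2 determines the worst case of that transition as well.

Fix $\beta\in\mathbb R^N$ with support $S$ of size $s$, where $0<s<N$, and with sign vector $\epsilon$. Let $C$ be the descent cone of the $\ell_1$ norm at $\beta$. Then $\beta$ is the unique vector of least $\ell_1$ norm with the measurements $X\beta$ exactly when $\ker X\cap C=\{0\}$. By (5), the critical number of measurements is $\delta_C(\Sigma)$.

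**Corollary 2.** *Let*

$$
T_\kappa=\min_{\tau\ge0}\big[s(1+\kappa\tau^2)+4(N-s)W(-\tau)\big].
$$

*Every $\Sigma$ of condition number at most $\kappa$ has $\delta_C(\Sigma)\le T_\kappa$. Some such $\Sigma$, depending on $\epsilon$, has $\delta_C(\Sigma)\ge T_\kappa-N/s-1$.*

At $\kappa=1$ the formula is the usual Donoho–Tanner curve, in the form given in [7]. The worst effect of correlations is thus to replace $\tau^2$ by $\kappa\tau^2$.

*Proof.* The polar cone $C^\circ$ is generated by the subdifferential of the norm at $\beta$. Hence $F_C(b)=\mathbb E\min_{\tau\ge0}Q_b(\tau)$, where

$$
Q_b(\tau)=\sum_{i\in S}(g_i-b_i-\tau\epsilon_i)^2+\sum_{i\notin S}(|g_i-b_i|-\tau)_+^2 .
$$

Fix $\tau$ and maximize $\mathbb EQ_b(\tau)-\kappa|b|^2/(\kappa-1)$ one coordinate at a time. For $i\in S$ the maximum is $1+\kappa\tau^2$, reached at $b_i=(\kappa-1)\tau\epsilon_i$. For $i\notin S$ the expected term is even in $b_i$ and has second derivative at most 2. The maximum is therefore at $b_i=0$ and equals $4W(-\tau)$. This proves $\delta_+\le T_\kappa$.

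Now let $\tau_*>0$ be the minimizer defining $T_\kappa$, and take $b=(\kappa-1)\tau_*\epsilon$. The derivative $Q_b'(\tau_*)$ has mean $2s\kappa\tau_*-4(N-s)\Psi(-\tau_*)=0$ and variance at most $4N$. Since $Q_b(\tau)-s\tau^2$ is convex,

$$
\min_{\tau\ge0} Q_b(\tau)\ge Q_b(\tau_*)-\frac{Q_b'(\tau_*)^2}{4s}.
$$

Taking expectations gives $\delta_+\ge T_\kappa-N/s$. Theorem 2 completes the proof. ∎

## 4 Summary

We have determined how far the critical ratio 2 and the maximal eliminated fraction $1/2$ of [1] can move when the Gaussian returns are correlated. Over the class $\mathcal M_\kappa$, the sharp bounds on the critical ratio are $1/\Phi(t_\kappa)$ and $1/\Phi(-t_\kappa)$. When the true optimum has no short positions, the largest expected fraction of assets that a fixed $\ell_1$ regularizer eliminates before the breakdown tends to $\Phi(t_\kappa)$. A single factor with equal loadings reaches these limits, and no other correlation structure in the class moves the critical sample size further by more than one observation.

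The extremal role of a single factor is a property of all closed convex cones. It gives an optimal condition number inequality for the statistical dimension, and the worst-case threshold of sparse recovery.

The proofs use the Gaussian law in an essential way, and we make no claim about other distributions. The results also leave open the size of the estimation error: a larger critical ratio means that the optimum stays well defined with fewer data, but does not by itself make it accurate.

## Appendix A: Derivation of the main inequality

**The upper bound in (7).** In (3), write $h=g+Lg'$ with $g'$ an independent standard Gaussian vector in $\mathbb R^p$. For any $u$, the inequality $|L^\top w-g'-u|^2\ge0$ reads

$$
2\langle g',L^\top w\rangle-|L^\top w|^2\le|g'+u|^2-2\langle Lu,w\rangle .
$$

The maximum in (3) is therefore at most $|\Pi_C(g-Lu)|^2+|g'+u|^2$. The mean of this expression is $F_C(Lu)+|u|^2+p$, and we minimize over $u$.

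**The lower bound in (7).** For $0\le\theta\le1$ put $\Sigma_\theta=I+\theta LL^\top$ and

$$
\varphi_\theta(h)=\max_{w\in C}\big[2\langle h,w\rangle-w^\top\Sigma_\theta w\big].
$$

The unique maximizer is

$$
w_\theta(h)=\Sigma_\theta^{-1/2}\,\Pi_{\Sigma_\theta^{1/2}C}\big(\Sigma_\theta^{-1/2}h\big).
$$

It is jointly continuous in $(\theta,h)$, is 1-Lipschitz in $h$, and vanishes at $h=0$. By the envelope theorem,

$$
\nabla\varphi_\theta=2w_\theta,\qquad\partial_\theta\varphi_\theta=-|L^\top w_\theta|^2 .
$$

The projection onto a closed convex set is 1-Lipschitz and is the gradient of a convex function. Almost everywhere, its Jacobian $P$ is therefore symmetric with $0\preceq P\preceq I$. The Jacobian of $w_\theta$ is $J=\Sigma_\theta^{-1/2}P\,\Sigma_\theta^{-1/2}$, so

$$
J\Sigma_\theta J=\Sigma_\theta^{-1/2}P^2\,\Sigma_\theta^{-1/2}\preceq J. \tag{15}
$$

With $h_\theta\sim\mathcal N(0,\Sigma_\theta)$, define

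$$
f(\theta,b)=\mathbb E\,\varphi_\theta(h_\theta-b),\qquad m(\theta,b)=\mathbb E\,w_\theta(h_\theta-b).
$$

Then $f(0,b)=F_C(b)$ and $f(1,0)=\delta_C(I+LL^\top)$.

The density $\rho_\theta$ of $h_\theta$ is smooth and satisfies $\partial_\theta\rho_\theta=\frac12\operatorname{tr}(LL^\top\nabla^2\rho_\theta)$. The functions $\varphi_\theta$ and $\partial_\theta\varphi_\theta$ grow at most quadratically. Hence $f$ is continuously differentiable and may be differentiated under the integral sign. Since $\nabla\varphi_\theta$ is Lipschitz, we may also integrate by parts twice. This gives

$$
\nabla_bf=-2m,\qquad\partial_\theta f=\mathbb E\operatorname{tr}(L^\top JL)-\mathbb E|L^\top w_\theta|^2, \tag{16}
$$

where $J$ and $w_\theta$ are evaluated at $h_\theta-b$.

The Gaussian Poincaré inequality states that $\operatorname{Var}\psi(h_\theta)\le\mathbb E[\nabla\psi^\top\Sigma_\theta\nabla\psi]$ for Lipschitz $\psi$. For each column $\ell$ of $L$, it gives with (15)

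$$
\operatorname{Var}\langle\ell,w_\theta\rangle\le\mathbb E\,\ell^\top J\Sigma_\theta J\ell\le\mathbb E\,\ell^\top J\ell .
$$

Summing over the columns yields $\mathbb E|L^\top w_\theta|^2-|L^\top m|^2\le\mathbb E\operatorname{tr}(L^\top JL)$. By (16),

$$
\partial_\theta f\ge-|L^\top m|^2. \tag{17}
$$

The fluctuations of $w_\theta$ have dropped out. The remaining term involves only its mean, and we compensate for it by moving the external field.

Let $u(\theta)\in\mathbb R^p$ solve

$$
\dot u=-L^\top m(\theta,Lu),\qquad u(1)=0 .
$$

The solution exists on $[0,1]$, because $m$ is continuous and is 1-Lipschitz in $b$. By (16) and (17),

$$
\frac{d}{d\theta}f\big(\theta,Lu(\theta)\big)=\partial_\theta f-2\langle L^\top m,\dot u\rangle\ \ge\ -|L^\top m|^2+2|L^\top m|^2=|\dot u|^2 .
$$

Integrating and applying the Cauchy–Schwarz inequality, we obtain

$$
f(1,0)\ \ge\ F_C\big(Lu(0)\big)+\int_0^1|\dot u|^2\,d\theta\ \ge\ F_C\big(Lu(0)\big)+|u(0)|^2\ \ge\ H .
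$$

This proves Theorem 1. ∎

## Appendix B: Derivation of the estimate (14)

We use Gordon's inequality in the following form [15, 16]. Let $e_i\in\mathbb R^T$ with $|e_i|=1$, $u_j\in\mathbb R^N$ and $c_{ij}\in\mathbb R$ depend continuously on indices $i,j$ ranging over compact sets. Let $G$, $h\in\mathbb R^T$ and $g\in\mathbb R^N$ have independent standard normal entries. Then

$$
\mathbb P\Big(\min_i\max_j\,[\langle e_i,Gu_j\rangle+c_{ij}]\le0\Big)\le2\,\mathbb P\Big(\min_i\max_j\,[\,|u_j|\langle h,e_i\rangle+\langle g,u_j\rangle+c_{ij}]\le0\Big). \tag{18}
$$

Condition on $\xi=Ga$ and fix $0<\varrho<|\xi|$. Let $(e,\alpha)$ range over the compact set given by $|e|=1$, $\alpha\ge0$ and $|\xi-\alpha e|\le\varrho$. Let $u$ range over the unit vectors of $K$, and write $u_\perp=u-\langle a,u\rangle a$. By (13), the event $R\le\varrho$ is the event

$$
\min_{e,\alpha}\max_u\big[-\langle e,Gu_\perp\rangle-(\langle\xi,e\rangle-\alpha)\langle a,u\rangle\big]\le0 .
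$$

The vectors $Gu_\perp$ are jointly independent of $\xi$, and their joint law is symmetric. So (18) bounds the conditional probability of this event by twice that of

$$
\min_{e,\alpha}\max_u\big[\,|u_\perp|\langle h,e\rangle+\langle g,u_\perp\rangle-(\langle\xi,e\rangle-\alpha)\langle a,u\rangle\big]\le0. \tag{19}
$$

Put $\hat\xi=\xi/|\xi|$, $d_1=(|\xi|^2-\langle\xi,e\rangle^2)^{1/2}$ and $d_2=\langle\xi,e\rangle-\alpha$. Then

$$
d_1^2+d_2^2=|\xi-\alpha e|^2\le\varrho^2,\qquad|\langle h,e\rangle|\le|\langle h,\hat\xi\rangle|+d_1|h|/|\xi| .
$$

Also $|u_\perp|^2+\langle a,u\rangle^2=1$. By the Cauchy–Schwarz inequality, the bracket in (19) is at least

$$
\langle g,u\rangle-|\langle g,a\rangle|-|\langle h,\hat\xi\rangle|-\varrho\max\big(1,|h|/|\xi|\big).
$$

As $\varrho<|\xi|$, we have $\varrho\max(1,|h|/|\xi|)\le\varrho+(|h|-|\xi|)_+$. Choosing $u=\Pi_Kg/|\Pi_Kg|$, we see that (19) implies

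$$
Y:=|\Pi_Kg|-|\langle g,a\rangle|-|\langle h,\hat\xi\rangle|-(|h|-|\xi|)_+\ \le\ \varrho .
$$

If $\Pi_Kg=0$, this inequality holds trivially. Removing the conditioning gives, for every $\varrho>0$,

$$
\mathbb P(M\le\varrho)\le\mathbb P(|\xi|\le\varrho)+2\,\mathbb P(Y\le\varrho).
$$

Integrating over $0<\varrho<\sqrt{T_c}$ and using $T\ge T_c$, we get

$$
\mathbb E(\sqrt{T_c}-M)_+\le\mathbb E(\sqrt T-|\xi|)_+ +2\,\mathbb E(\sqrt{T_c}-Y)_+ . \tag{20}
$$

Let $V\ge0$ be a 1-Lipschitz function of a standard Gaussian vector, and let $\mu=(\mathbb EV^2)^{1/2}$. By the Poincaré inequality,

$$
\mathbb E(\mu-V)^2=2\mu(\mu-\mathbb EV)\le2\operatorname{Var}V\le2 .
$$

This applies to $V=|\xi|$ with $\mu=\sqrt T$, and to $V=|\Pi_Kg|$ with $\mu=\sqrt{T_c}$. The variable $|h|-|\xi|$ is symmetric with variance at most 2, so its positive part has mean at most $1/\sqrt2$. Each of $|\langle g,a\rangle|$ and $|\langle h,\hat\xi\rangle|$ has mean $\sqrt{2/\pi}$. The right-hand side of (20) is therefore at most

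$$
\sqrt2+2\Big(\sqrt2+2\sqrt{2/\pi}+1/\sqrt2\Big)<9 .
$$

This proves (14). ∎
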